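\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\T}{\top}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Jeb}{J_{\mathrm{eb}}}
\newcommand{\Jtt}{J_{\mathrm{tt}}}
\newcommand{\Jper}{J_{\mathrm{per}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{The Exchange Rate Between Event-Based and Time-Triggered Actuation in LQG Control: Order-Independent Bounds That Are Sharp Under Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
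\maketitle

\begin{abstract}
This paper asks how many time-triggered control actions one event-based action can replace in linear quadratic Gaussian (LQG) control, when the input is zero between actions and control energy is penalized.
Let $\Gamma(r)$ be the least rate at which time-triggered actuation matches the optimal cost of event-based, possibly randomized, actuation at rate $r$.
For stabilizable and detectable plants whose stationary LQG input is nonzero, we prove that
\[
  \frac{\varphi_m(r)}{1+\pi\sqrt\kappa}\le\Gamma(r)\le(1+\kappa)\psi(r).
\]
Here $\varphi_m$ and $\psi$ are explicit Gaussian integrals, $m$ is the number of inputs, and $\kappa=\lambda_{\max}(R^{-1}B^\T PB)$, where $P$ solves the Riccati equation with input weight $R/r$.
The order of the plant does not appear.
Under fast sampling at a fixed $r$, the number $\kappa$ tends to zero, and both limiting bounds are best possible for every $r$ and $m$.
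For one input, they behave as $\pi r/2$ and $2r\ln(1/r)$ at low rates.
The proofs give a computable lower bound on the cost of all event-based policies, and an explicit randomized policy with a guaranteed saving when $\kappa$ is small.
The dependence on $\kappa$ cannot be dropped from the upper bound: for every $K>0$, there are multi-input plants with $\kappa\le K$ and $\Gamma(r)\ge\min\{1,Kr\}/70$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} actuator that is switched off draws no power and needs no commands.
Sparse control exploits this by keeping the input at zero for as long as the control objective permits~\cite{nagahara}.
When the plant is driven by noise, the instants of actuation can be fixed in advance or chosen from the measurements.
The second option is harder to design and to schedule, so one would like to know how much it saves.

Sharp answers are known for integrators in event-based sampling.
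\AA str\"om and Bernhardsson~\cite{astrom99} showed that a threshold rule reduces the variance of a scalar integrator by a factor of three at a given sampling rate.
Thelander Andr\'en \emph{et al.}~\cite{andren} proved that the corresponding factor for an $n$-dimensional integrator lies between $1+2/n$ and $3$, and that these bounds are tight.
For general linear plants, consistent policies are designed to do at least as well as periodic sampling~\cite{consistent}.

Less is known when the scarce resource is the actuation itself.
Imer and Ba\c{s}ar~\cite{imer} and Cogill~\cite{cogill} treated stochastic problems without a cost on control energy.
Ito \emph{et al.}~\cite{ito} characterized sparse optimal controls in continuous time by a Hamilton--Jacobi--Bellman equation.
The closest work is that of Nishida and Okano~\cite{source}, who built on the rollout method of Antunes and Heemels~\cite{rollout}.
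They considered output-feedback LQG control with an energy cost and zero input between actions.
Their rollout policy is never worse than periodic control, and it is strictly better under further conditions, which include a measurement matrix of full column rank.
The improvement is expressed as an integral against the invariant measure of the closed loop.

That result concerns one policy, and it leaves two questions open.
How much does event-based actuation save at least, and how much can it save at most?
The second question requires a lower bound on the cost of every policy, including nonlinear policies with memory.

\subsubsection*{Contributions}
We study both questions in the model of~\cite{source}, with randomization allowed.
The benchmark is the best time-triggered schedule, periodic or not.
The \emph{exchange rate} $\Gamma(r)$ is the rate that this benchmark needs to match the optimal event-based cost at rate $r$.
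We assume stabilizability, detectability, a positive definite input weight $R$, and a nonzero stationary LQG input.
\begin{enumerate}
  \item No policy with actuation rate $r$ costs less than the ordinary LQG optimum with input weight $R/\psi(r)$ (Theorem~\ref{thm:converse}). Here $\psi(r)$ is the share of the energy of a Gaussian variable that is carried by the fraction $r$ of its values largest in magnitude.
  \item We bound $\Gamma(r)$ from both sides (Theorem~\ref{thm:main}). The plant enters only through the number of inputs $m$ and a scalar $\kappa$, which measures the effect of a single action. Whenever the lower bound exceeds $r$, an explicit, mean-square stabilizing policy delivers it.
  \item Under fast sampling, the bounds converge to the interval $[\varphi_m(r),\psi(r)]$ (Corollary~\ref{cor:fast}), and neither endpoint can be improved (Theorem~\ref{thm:sharp}). In this limit, for one input and low rates, an event-based action is worth between $\pi/2$ and about $2\ln(1/r)$ time-triggered actions.
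  \item Without a bound on $\kappa$ there is no such law. For arbitrarily small $r$, some plants with many inputs have $\Gamma(r)\ge1/70$ (Theorem~\ref{thm:singer}).
\end{enumerate}
No rank condition on the measurements is used.
However, our lower bound exceeds $r$ only for small $\kappa$, so it complements the strict improvement theorem of~\cite{source} and does not contain it.

The time-triggered half of the argument has clear precedents.
Le Ny \emph{et al.}~\cite{leny} showed, for the dual problem of sensor scheduling in continuous time, that an averaged Riccati equation gives a lower bound which fast switching attains.
The rate in Lemma~\ref{lem:tt} is the one suggested by the Riccati equation for random packet losses~\cite{schenato}.
The new results are those on measurement-dependent schedules.
Other borrowed tools are credited where they are used.

\subsubsection*{Organization}
Section~\ref{sec:problem} defines the exchange rate, and Section~\ref{sec:design} constructs the policies.
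Section~\ref{sec:analysis} proves the bounds, and Section~\ref{sec:sharp} examines their sharpness.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} lists open problems.
The Appendix contains the remaining proofs.

\subsubsection*{Notation}
We write $\|u\|_R^2=u^\T Ru$ and $(a)_+=\max\{a,0\}$, and $\Ind_U$ is the indicator of a set $U$.
For a random sequence $\{a_k\}$, we set $\av_N[a]=\frac1N\sum_{k=0}^{N-1}\E[a_k]$.
The variables $Z,Z_1,Z_2,\dots$ are independent and standard normal.
A matrix is called stable if its spectral radius is less than one.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}
  x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$.
The initial state is Gaussian, the noises are zero-mean i.i.d.\ Gaussian sequences, and all three are independent.
The weights satisfy $Q\succeq0$ and $R\succ0$.
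The pair $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.
Either $y_k=x_k$, or $v_k$ has a positive definite covariance and the Kalman filter is stationary, as in the analysis of~\cite{source}.

The controller has access to i.i.d.\ uniform variables $\eta_k$ on $[0,1]$, independent of the initial state and the noises.
A \emph{policy} selects $\delta_k\in\{0,1\}$ and $u_k$ as measurable functions of $\mathcal I_k=(y_0,\eta_0,\dots,y_k,\eta_k)$, with $u_k=0$ whenever $\delta_k=0$.
It is \emph{time-triggered} if each $\delta_k$ depends only on $\eta_0,\dots,\eta_k$.
This class contains all deterministic schedules, combined with arbitrary feedback laws.

By standard filtering theory~\cite{astrombook}, the estimate $\hat x_k=\E[x_k\mid\mathcal I_k]$ obeys
\begin{equation}
  \label{eq:estimate}
  \hat x_{k+1}=A\hat x_k+Bu_k+\omega_k .
\end{equation}
The $\omega_k$ are i.i.d.\ Gaussian with mean zero and a possibly singular covariance $W$, and $\omega_k$ is independent of $\mathcal I_k$.
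The Gaussian variables $\hat x_0,\omega_0,\omega_1,\dots$ do not depend on the policy and are independent of $\{\eta_k\}$.
With $\Sigma$ the error covariance, $\E\|x_k\|_Q^2=\E\|\hat x_k\|_Q^2+\tr(Q\Sigma)$.

The control cost and the actuation rate are
\[
  J_c=\limsup_{N\to\infty}\av_N\bigl[\|x\|_Q^2+\|u\|_R^2\bigr],\quad
  J_r=\limsup_{N\to\infty}\av_N[\delta].
\]
Let $\Jeb(r)$ be the infimum of $J_c$ over all policies with $J_r\le r$, and let $\Jtt(r)$ be the same infimum over time-triggered policies.
Let $\Jper(p)$ be the infimum of $J_c$ when $\delta_k=1$ exactly at the multiples of $p$.
Then $\Jeb(1/p)\le\Jtt(1/p)\le\Jper(p)$ and $\Jeb(1)=\Jtt(1)$.
Our aim is to bound the exchange rate
\begin{equation}
  \Gamma(r)\coloneqq\inf\{s\in(0,1]\colon\Jtt(s)\le\Jeb(r)\}.
\end{equation}

The bounds involve two functions that do not depend on the plant.
For $r\in(0,1)$, define $z_r$ by $\Prob(|Z|>z_r)=r$, and set
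\begin{equation}
  \psi(r)\coloneqq\E\bigl[Z^2\Ind_{\{|Z|>z_r\}}\bigr]=r+\sqrt{2/\pi}\,z_re^{-z_r^2/2}.
\end{equation}
Next, let $X_m=(Z_1^2+\dots+Z_m^2)/m$ and $q_\tau(x)=\min\{1,\sqrt x/\tau\}$.
Choose $\tau>0$ such that $\E[q_\tau(X_m)]=r$, and set
\begin{equation}
  \label{eq:phi}
  \varphi_m(r)\coloneqq\bigl(\E[X_m/q_\tau(X_m)]\bigr)^{-1}.
\end{equation}
Both values lie in $(r,1)$; see Lemma~\ref{lem:gauss} in Appendix~\ref{app:gauss}.
As $r\to0$, the Gaussian tail estimate gives $\psi(r)\sim2r\ln(1/r)$, and dominated convergence gives $\varphi_m(r)/r\to(\E\sqrt{X_m})^{-2}$.
This limit is $\pi/2$ for $m=1$ and $4/\pi$ for $m=2$.

\section{Riccati Approach to Event-Based Control}
\label{sec:design}

We compare every policy with an LQG loop that acts at all times but pays more for its input.

\subsection{Reference Loop With a Scaled Input Weight}

For $\rho\in(0,1]$, let $P_\rho\succeq0$ be the stabilizing solution of
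\begin{equation}
  \label{eq:dare}
  P=Q+A^\T PA-A^\T PB(R/\rho+B^\T PB)^{-1}B^\T PA .
\end{equation}
Let $F_\rho=-(R/\rho+B^\T P_\rho B)^{-1}B^\T P_\rho A$ and $A_\rho=A+BF_\rho$, and define
\begin{align}
  L(\rho)&\coloneqq\tr(P_\rho W)+\tr(Q\Sigma),\\
  \kappa_\rho&\coloneqq\lambda_{\max}(R^{-1}B^\T P_\rho B).
\end{align}
Thus $L(\rho)$ is the optimal LQG cost for the input weight $R/\rho$.
The quantities $P_\rho$, $L(\rho)$, and $\kappa_\rho$ are nonincreasing in $\rho$.

The reference loop is
\begin{equation}
  \label{eq:reference}
  \xi_{k+1}=A_\rho\xi_k+\omega_k,\quad \xi_0=\hat x_0,\quad \nu_k=F_\rho\xi_k .
\end{equation}
The controller can run it, since \eqref{eq:estimate} reveals $\omega_k$ at time $k+1$.
It is Gaussian whatever policy is applied to the plant, and $\nu_k$ converges in distribution and in all moments to a zero-mean Gaussian vector $\nu_\infty$.
We put $\sigma_\rho^2=\E\|\nu_\infty\|_R^2$ and $e_k=\hat x_k-\xi_k$, so that
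\begin{equation}
  \label{eq:error}
  e_{k+1}=Ae_k+B(u_k-\nu_k),\qquad e_0=0 .
\end{equation}
The following identity uses $P_\rho\xi_k$ as an adjoint process, as in the duality theory of stochastic control~\cite{bismut}.

\begin{lemma}
\label{lem:identity}
For every $\rho\in(0,1]$ and every policy with $J_c<\infty$, as $N\to\infty$,
\begin{multline}
  \label{eq:identity}
  \av_N\bigl[\|x\|_Q^2+\|u\|_R^2\bigr]=L(\rho)+\frac{\sigma_\rho^2}{\rho}\\
  +\av_N\Bigl[\|u\|_R^2-\frac2\rho\nu^\T Ru+\|e\|_Q^2\Bigr]+o(1).
\end{multline}
Moreover, $\sigma_\rho\ge\rho\sigma_1/2$.
\end{lemma}

\begin{proof}
Choose $G$ such that $A-GQ^{1/2}$ is stable.
Equation~\eqref{eq:estimate} is a system with this state matrix, driven by $GQ^{1/2}\hat x_k+Bu_k+\omega_k$.
Since $J_c<\infty$, the expected energy of this signal up to time $N$ is $O(N)$.
Hence $\E\|\hat x_N\|^2=O(N)$, and $\E[\xi_N^\T P_\rho e_N]=O(\sqrt N)$.

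From \eqref{eq:dare} we have $A^\T P_\rho A_\rho=P_\rho-Q$ and $B^\T P_\rho A_\rho=-RF_\rho/\rho$.
Since $e_{k+1}$ is determined by $\mathcal I_k$, it is independent of $\omega_k$.
Therefore,
\begin{multline*}
  \E[\xi_{k+1}^\T P_\rho e_{k+1}]-\E[\xi_k^\T P_\rho e_k]\\
  =-\E\bigl[\xi_k^\T Qe_k+\nu_k^\T R(u_k-\nu_k)/\rho\bigr].
\end{multline*}
Summation gives $\av_N[\xi^\T Qe]=(\sigma_\rho^2-\av_N[\nu^\T Ru])/\rho+o(1)$.
We insert this in $\|\hat x\|_Q^2=\|\xi\|_Q^2+2\xi^\T Qe+\|e\|_Q^2$ and use $\E\|\xi_k\|_Q^2\to\tr(P_\rho W)-\sigma_\rho^2/\rho$.
This proves \eqref{eq:identity}.

Applying \eqref{eq:identity} to $u_k=F_1\hat x_k$ gives $L(1)\ge L(\rho)+\sigma_1^2-2\sigma_\rho\sigma_1/\rho$.
The last claim follows from $L(\rho)\ge L(1)$.
\end{proof}

From now on, we exclude plants on which control has no effect in steady state.

\begin{assumption}
\label{ass:nonzero}
The stationary LQG input is nonzero, i.e., $\sigma_1>0$.
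\end{assumption}

If $A$ is stable and $\sigma_1=0$, then $u\equiv0$ has the optimal cost $L(1)$.
A stable plant therefore satisfies the assumption as soon as some policy does better than $u\equiv0$.
By Lemma~\ref{lem:identity}, the assumption gives $\sigma_\rho>0$ for all $\rho$.
We can then define $X=\|\nu_\infty\|_R^2/\sigma_\rho^2$, which has the distribution of
\begin{equation}
  \label{eq:X}
  \sum_{i=1}^m\lambda_iZ_i^2\quad\text{for some }\lambda_i\ge0\text{ with }\sum_{i=1}^m\lambda_i=1 .
\end{equation}

\subsection{Time-Triggered Policy With a Prescribed Rate}

The next lemma reaches the cost $L(\rho)$, up to any tolerance, by a schedule computed offline.
The rate is enforced by a virtual queue~\cite{neely}.

\begin{lemma}
\label{lem:tt}
Let $\rho\in(0,1]$ and $s=(1+\kappa_\rho)\rho/(1+\kappa_\rho\rho)$.
For every $\varepsilon>0$, there is a deterministic schedule with linear feedback such that $J_r=s$ and $J_c\le L(\rho)+\varepsilon$.
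In particular, $\Jtt(s)\le L(\rho)$.
\end{lemma}

\begin{proof}
Write $P=P_\rho$, $H=B^\T PB$, and $\Xi=A^\T PB(R+H)^{-1}B^\T PA$.
Since $H\preceq\kappa_\rho R$ and $s/\rho-1=\kappa_\rho(1-s)$, we have $R+H\preceq s(R/\rho+H)$.
Thus \eqref{eq:dare} implies $Q+A^\T PA\preceq P+s\Xi$.

Let $u_k=-\delta_k(R+H)^{-1}B^\T PA\hat x_k$ and $\gamma_k=\E\|\hat x_k\|_\Xi^2$.
For a deterministic schedule, we obtain
\begin{multline}
  \label{eq:ttstep}
  \E\bigl[\|x_k\|_Q^2+\|u_k\|_R^2+\|\hat x_{k+1}\|_P^2-\|\hat x_k\|_P^2\bigr]\\
  \le L(\rho)+(s-\delta_k)\gamma_k .
\end{multline}
The numbers $\gamma_k$ and $b_k=\sum_{j<k}(\delta_j-s)$ depend only on $\delta_0,\dots,\delta_{k-1}$.
We may therefore set $\delta_k=1$ exactly when $\gamma_k\ge2\varepsilon b_k$.
Then
\[
  (s-\delta_k)\gamma_k\le2\varepsilon(s-\delta_k)b_k\le\varepsilon(b_k^2-b_{k+1}^2+1).
\]
Summing \eqref{eq:ttstep} yields
\[
  \av_N\bigl[\|x\|_Q^2+\|u\|_R^2\bigr]+\frac{\varepsilon b_N^2}{N}\le L(\rho)+\varepsilon+\frac{\E\|\hat x_0\|_P^2}{N}.
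\]
This bounds $J_c$.
It also shows that $b_N=O(\sqrt N)$, so $J_r=s$.
\end{proof}

\subsection{Proposed Event-Based Algorithm}

The event-based policy acts with a higher probability when the reference input is large, and it rescales each action to remove the bias.
This is inverse probability weighting~\cite{horvitz}; probabilities of the form $q_\tau$ are used in the same way to sparsify gradients in~\cite{wangni}.
In a feedback loop, the sampling error re-enters later inputs.
We control this effect by a floor on the probabilities, and we trigger on the reference loop so that the rate is a Gaussian integral.

The parameters are $0<\varepsilon\le\rho\le1$ and a continuous function $q\colon[0,\infty)\to[\varepsilon,1]$.

\emph{Algorithm~1:} At each time $k$:
\begin{enumerate}
  \item Update $\hat x_k$ and the reference loop \eqref{eq:reference}.
  \item Compute $q_k=q(\|\nu_k\|_R^2/\sigma_\rho^2)$, and set $\delta_k=1$ exactly when $\eta_k\le q_k$.
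  \item Apply $u_k=\delta_kF_\rho\hat x_k/q_k$.
\end{enumerate}
No search over triggering sequences is involved.

\section{Stability and Performance Analysis}
\label{sec:analysis}

\subsection{Performance Limit for All Policies}

A signal that is mostly zero cannot be strongly correlated with a Gaussian signal.
This principle also underlies the level-1 inequality for Boolean functions~\cite{odonnell}.
Lemma~\ref{lem:identity} turns it into a bound on the cost.

\begin{theorem}
\label{thm:converse}
Let $r\in(0,1)$ and $\rho\in(0,1]$.
Under Assumption~\ref{ass:nonzero},
\begin{align}
  \Jeb(r)&\ge L(\rho)+\sigma_\rho^2\bigl(\rho-\psi(r)\bigr)/\rho^2,\label{eq:ebconverse}\\
  \Jtt(r)&\ge L(\rho)+\sigma_\rho^2(\rho-r)/\rho^2.\label{eq:ttconverse}
\end{align}
In particular, $\Jeb(r)\ge L(\psi(r))$ and $\Jtt(r)\ge L(r)$.
\end{theorem}

\begin{proof}
Take a policy with $J_r\le r$ and $J_c<\infty$.
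Completing the square when $\delta_k=1$ gives
\[
  \|u_k\|_R^2-\frac2\rho\nu_k^\T Ru_k\ge-\frac{\delta_k\|\nu_k\|_R^2}{\rho^2}.
\]
By Lemma~\ref{lem:identity}, it follows that
\begin{multline}
  \label{eq:liminf}
  \liminf_{N\to\infty}\av_N\bigl[\|x\|_Q^2+\|u\|_R^2\bigr]\\
  \ge L(\rho)+\frac{\sigma_\rho^2}{\rho}-\frac1{\rho^2}\limsup_{N\to\infty}\av_N\bigl[\delta\|\nu\|_R^2\bigr].
\end{multline}
For a time-triggered policy, $\delta_k$ is independent of $\nu_k$, so the last limit superior is at most $\sigma_\rho^2r$.
For an arbitrary policy, we use
\[
  \delta_k\|\nu_k\|_R^2\le\sigma_\rho^2z_r^2\delta_k+\bigl(\|\nu_k\|_R^2-\sigma_\rho^2z_r^2\bigr)_+ .
\]
The limit superior is then at most $\sigma_\rho^2(z_r^2r+\E(X-z_r^2)_+)$.
By Lemma~\ref{lem:gauss}(i), this does not exceed $\sigma_\rho^2\psi(r)$.
\end{proof}

\subsection{Mean-Square Stability and Performance Guarantee}

\begin{theorem}
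\label{thm:algorithm}
Let Assumption~\ref{ass:nonzero} hold, and let the parameters of Algorithm~1 satisfy
\begin{equation}
  \label{eq:design}
  \E\Bigl[\frac{X}{q(X)}\Bigr]+\frac{\kappa_\rho}{\varepsilon}\le\frac1\rho .
\end{equation}
Then $\sup_k\E\|x_k\|^2<\infty$, $J_r=\E[q(X)]$, and $J_c\le L(\rho)$.
\end{theorem}

\begin{proof}
We omit the subscript $\rho$ on $P$, $F$, $\kappa$, and $\sigma$.
The rate follows from $\E[\delta_k]=\E[q_k]\to\E[q(X)]$.
Since $q_k\ge\varepsilon$, all signals have finite second moments at each time.

Let $n_k=(\delta_k/q_k-1)F\hat x_k$.
Then $u_k=\nu_k+Fe_k+n_k$ and $e_{k+1}=A_\rho e_k+Bn_k$.
Let $\mathcal G$ be the $\sigma$-field generated by $\hat x_0$ and all the $\omega_j$.
Given $\mathcal G$ and $\eta_0,\dots,\eta_{k-1}$, the vector $n_k$ has mean zero.
Hence $\E[e_k\mid\mathcal G]=0$.
Since $\nu_k$ and $q_k$ are $\mathcal G$-measurable, we obtain $\E[\nu_k^\T Ru_k]=\E\|\nu_k\|_R^2$ and
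\[
  \E\|u_k\|_R^2=\mu_k+\E\bigl[\|Fe_k\|_R^2/q_k\bigr],\quad \mu_k\coloneqq\E\bigl[\|\nu_k\|_R^2/q_k\bigr].
\]
Here $\mu_k\to\sigma^2\mu$, where $\mu=\E[X/q(X)]\ge1$.
Put $D_k=\E[\|e_k\|_Q^2+\|Fe_k\|_R^2/\rho]$.
Because $\varepsilon\le\rho$,
\begin{equation}
  \label{eq:energy}
  \E\bigl[\|u_k\|_R^2+\|e_k\|_Q^2\bigr]\le\mu_k+(\rho/\varepsilon)D_k .
\end{equation}

Let $V_k=\E\|e_k\|_P^2$.
We have $P=Q+F^\T RF/\rho+A_\rho^\T PA_\rho$ and $\E\|Bn_k\|_P^2\le\kappa\E\|n_k\|_R^2\le\kappa\E\|u_k\|_R^2$.
Condition \eqref{eq:design} reads $1-\kappa\rho/\varepsilon\ge\rho\mu$.
Together with \eqref{eq:energy}, these give
\begin{equation}
  \label{eq:drift}
  V_{k+1}-V_k\le-D_k+\kappa\E\|u_k\|_R^2\le-\rho\mu D_k+\kappa\mu_k .
\end{equation}
Hence $\limsup_N\av_N[D]\le\kappa\sigma^2/\rho$, and \eqref{eq:energy} yields
\[
  \limsup_{N\to\infty}\av_N\bigl[\|u\|_R^2+\|e\|_Q^2\bigr]\le\sigma^2\Bigl(\mu+\frac\kappa\varepsilon\Bigr)\le\frac{\sigma^2}\rho .
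\]
In particular, $J_c<\infty$.
Since $\av_N[\nu^\T Ru]\to\sigma^2$, Lemma~\ref{lem:identity} gives $J_c\le L(\rho)$.

For stability, let $P'=I+A_\rho^\T P'A_\rho$ and $V_k'=\E\|e_k\|_{P'}^2$.
By \eqref{eq:energy}, there is a constant $c_1>0$ with
\[
  V'_{k+1}-V'_k\le-\E\|e_k\|^2+c_1(1+D_k).
\]
Take $c=\rho\mu/c_1$.
By \eqref{eq:drift}, the increment of $V_k+cV_k'$ is at most $-c\E\|e_k\|^2$ plus a constant.
As $P+cP'\succ0$, this bounds $\E\|e_k\|^2$ uniformly in $k$.
The second moments of $\xi_k$ and $x_k-\hat x_k$ are bounded as well, which proves the claim.
\end{proof}

\subsection{Bounds on the Exchange Rate}

\begin{lemma}
\label{lem:trivial}
Under Assumption~\ref{ass:nonzero}, $\Gamma(r)\ge r$ for all $r\in(0,1)$.
\end{lemma}

\begin{proof}
First, $\Jtt(s)$ is finite for $s>0$.
Indeed, choose $F$ such that $A+BF$ is nilpotent on the controllable subspace, and apply $F\hat x_k$ during $n$ consecutive steps out of every $N\ge n/s$.
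The matrix $A^{N-n}(A+BF)^n$ vanishes on that subspace and is stable on the quotient, so it is stable.

Second, $\Jtt$ is convex, since one can choose between two policies by a coin toss at time zero.
Finally, \eqref{eq:ttconverse} with $\rho=1$ gives $\Jtt(s)>L(1)=\Jtt(1)$ for $s<1$.
Thus $\Jtt$ is strictly decreasing, and $\Jtt(s)>\Jtt(r)\ge\Jeb(r)$ for $s<r$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:nonzero} hold, let $r\in(0,1)$, and put $\kappa=\kappa_r$.
Then
\begin{equation}
  \label{eq:main}
  \frac{\varphi_m(r)}{1+\pi\sqrt\kappa}\le\Gamma(r)\le\frac{(1+\kappa)\psi(r)}{1+\kappa\psi(r)} .
\end{equation}
If the left-hand side exceeds $r$, then Algorithm~1, with the parameters given in the proof, has rate $r$ and costs less than every time-triggered policy whose rate is below the left-hand side.
\end{theorem}

\begin{proof}
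For the upper bound, take $\rho=\psi(r)>r$, so that $\kappa_\rho\le\kappa$.
Lemma~\ref{lem:tt} and Theorem~\ref{thm:converse} give $\Jtt(s)\le L(\rho)\le\Jeb(r)$.
The rate $s$ in Lemma~\ref{lem:tt} is increasing in $\kappa_\rho$, which proves the bound.

For the lower bound, let $\rho=\varphi_m(r)/(1+\pi\sqrt\kappa)$.
By Lemma~\ref{lem:trivial}, we may suppose that $\rho>r$.
Then $\kappa_\rho\le\kappa$, and $\kappa<1$ by Lemma~\ref{lem:gauss}(iii).
Also $\kappa>0$, since otherwise $F_r=0$ and $\sigma_r=0$.
With $X$ the variable associated with $\rho$, choose $\tau$ such that $\E[q_\tau(X)]=r$, and set
\[
  \varepsilon=\sqrt\kappa\,r,\qquad q=(1-\sqrt\kappa)\,q_\tau+\sqrt\kappa\,r .
\]
Then $\varepsilon\le\rho$, $\varepsilon\le q\le1$, and $\E[q(X)]=r$.
Convexity of $t\mapsto1/t$ and Lemma~\ref{lem:gauss}(ii),(iii) give
\[
  \E\Bigl[\frac X{q(X)}\Bigr]+\frac{\kappa_\rho}\varepsilon
  \le\frac{1-\sqrt\kappa}{\varphi_m(r)}+\frac{2\sqrt\kappa}{r}
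  \le\frac{1+\pi\sqrt\kappa}{\varphi_m(r)}=\frac1\rho .
\]
By Theorem~\ref{thm:algorithm}, Algorithm~1 has rate $r$ and cost at most $L(\rho)$.
By \eqref{eq:ttconverse}, $\Jtt(s)>L(\rho)$ for every $s<\rho$.
\end{proof}

\begin{remark}
The number $\kappa_\rho$ compares the cost-to-go $\|Bu\|_{P_\rho}^2$ created by one action with its energy $\|u\|_R^2$.
It is small when many actions are needed to move the state appreciably.
At a fixed sampling period, $\kappa_r$ can grow without bound as $r\to0$, and \eqref{eq:main} may then become uninformative.
\end{remark}

We next return to periodic control.
A \emph{fast-sampling family} is a family of plants indexed by $\Delta>0$, with fixed $Q$ and $R$, such that
\begin{equation}
  \label{eq:fast}
  \frac{A-I}{\Delta}\to A_c,\quad\frac B\Delta\to B_c,\quad\frac W\Delta\to W_c\quad(\Delta\to0),
\end{equation}
where $(A_c,B_c)$ is stabilizable and $(A_c,Q^{1/2})$ is detectable in continuous time.
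This is the usual scaling for a continuous-time plant sampled with period $\Delta$.
The rate $r$ is then the duty cycle of the actuator.

\begin{corollary}
\label{cor:fast}
Consider a fast-sampling family satisfying Assumption~\ref{ass:nonzero}, and fix $r\in(0,1)$ and a period $p$.
Then $\kappa_r=O(\Delta)$ and
\begin{equation}
  \label{eq:limit}
  \varphi_m(r)\le\liminf_{\Delta\to0}\Gamma(r)\le\limsup_{\Delta\to0}\Gamma(r)\le\psi(r).
\end{equation}
Moreover, the following hold for all sufficiently small $\Delta$.
\begin{enumerate}
  \item If $1/p<\varphi_m(r)$, then $\Jeb(r)<\Jper(p)$.
  \item If $1/p>\psi(r)$ and $\liminf_{\Delta\to0}\sigma_1>0$, then $\Jper(p)<\Jeb(r)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The argument is given in Appendix~\ref{app:fast}.
\end{proof}

The bounds also apply to the regularized objective of~\cite{source}, namely $J=\limsup_N\av_N[\|x\|_Q^2+\|u\|_R^2+\theta\delta]$ with $\theta>0$.

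\begin{corollary}
Let Assumption~\ref{ass:nonzero} hold.
If a policy has rate $J_r=r\in(0,1)$ and objective value $J$, then $J\ge L(\psi(r))+\theta r$.
The infimum of the objective over time-triggered policies is at most $(1+\kappa_r)\sqrt{\psi(r)/r}\;J$.
\end{corollary}

\begin{proof}
We may assume $J<\infty$.
The first claim holds because \eqref{eq:liminf} bounds the limit inferior of the control cost.
Let $a=\sqrt{\psi(r)/r}>1$ and $\rho=ar=\psi(r)/a$.
Using the gain $F_{\psi(r)}$ with the input weight $R/\rho$ shows that $L(\rho)\le aL(\psi(r))$.
Lemma~\ref{lem:tt} approaches the cost $L(\rho)$ at a rate of at most $(1+\kappa_r)ar$.
\end{proof}

\section{Sharpness of the Bounds}
\label{sec:sharp}

The plants in this section are stable and fully observed.
Some have singular $Q$ and $W$, which Section~\ref{sec:problem} permits.
For a stable plant, $P_\rho$ is bounded above by the cost-to-go matrix of $u\equiv0$, and we use this to bound $\kappa_\rho$.

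The upper endpoint in \eqref{eq:limit} is approached when control is expensive.
The lower endpoint is approached when the input must cancel a slow disturbance.

\begin{theorem}
\label{thm:sharp}
Let $m\ge1$, $r\in(0,1)$, and $\varepsilon>0$.
There are two fast-sampling families with $m$ inputs, both satisfying Assumption~\ref{ass:nonzero}, such that for all sufficiently small $\Delta$ the first has $\Gamma(r)\ge\psi(r)-\varepsilon$ and the second has $\Gamma(r)\le\varphi_m(r)+\varepsilon$.
\end{theorem}

\begin{proof}
Let $0<\Delta<1$, $a=1-\Delta$, and $R=I$.
We may assume $\varepsilon<\psi(r)$.

\emph{First family:}
Take the scalar plant $x_{k+1}=ax_k+\Delta u_k^{(1)}+w_k$, where $u^{(1)}$ is the first input, $W=\Delta$, and $Q=\varepsilon$.
Exactly the first entry of $F_\rho$ is nonzero.
Hence Assumption~\ref{ass:nonzero} holds, and $X$ is distributed as $Z^2$.

Let $\rho=\psi(r)-\varepsilon$.
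Act exactly when $\|\nu_k\|>z_r\sigma_\rho$, and apply $u_k=\delta_k\nu_k/\rho$.
The rate is $r$, and
\[
  \av_N\bigl[\|u\|^2-2\nu^\T u/\rho\bigr]\to-\sigma_\rho^2\psi(r)/\rho^2 .
\]
The system \eqref{eq:error} has $\ell_2$ gain one, and $\|u_k-\nu_k\|\le\|\nu_k\|/\rho$.
Thus $\limsup_N\av_N[\|e\|_Q^2]\le\varepsilon\sigma_\rho^2/\rho^2$.
Lemma~\ref{lem:identity} gives $J_c\le L(\rho)$, and \eqref{eq:ttconverse} gives $\Gamma(r)\ge\rho$.

\emph{Second family:}
Let $\Lambda>2$ and $\lambda=1-\Delta/\Lambda^2$.
The state is $(h_k,g_k)\in\R^{2m}$, with
\[
  h_{k+1}=ah_k+\Delta u_k,\quad h_0=0,\quad g_{k+1}=\lambda g_k+w_k ,
\]
where $g_k$ is stationary with mean zero and covariance $I/m$.
The state cost is $\Lambda\|h_k-g_k\|^2$.
Then $\kappa_\rho\le\Lambda\Delta^2/(1-a^2)\le\Lambda\Delta$ for every $\rho$.

Under $u_k=g_k$, we have $\E\|h_k\|^2\le1$ and $\E[h_k^\T g_k]\to\Delta\lambda/(1-a\lambda)$.
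Hence
\[
  \lim_{k\to\infty}\E\|h_k-g_k\|^2\le\frac{2(1-\lambda)}{1-a\lambda}\le\frac2{\Lambda^2},
\]
and therefore
\begin{equation}
  \label{eq:Lupper}
  L(\rho)\le1/\rho+2/\Lambda .
\end{equation}
The input $u\equiv0$ costs $\Lambda>L(1)$, so Assumption~\ref{ass:nonzero} holds.

Now take any policy with $J_r\le r$, and define
\[
  d_k=\Delta\sum_{j<k}a^{k-1-j}\delta_j,\quad
  U_k=\Delta\sum_{j<k}a^{k-1-j}\|u_j\|^2 .
\]
Then $0\le d_k\le1$, $\av_N[d]\le\av_N[\delta]$, and $\av_N[U]\le\av_N[\|u\|^2]$.
The Cauchy--Schwarz inequality gives $\|h_k\|^2\le d_kU_k$.
A second application, to $\|g_k\|\le\|h_k\|+\|h_k-g_k\|$, gives
\[
  \|g_k\|^2\le(d_k+1/\Lambda)\bigl(U_k+\Lambda\|h_k-g_k\|^2\bigr).
\]
Put $\tilde d_k=(d_k+1/\Lambda)/(1+1/\Lambda)\in(0,1]$.
With $\tau$ from \eqref{eq:phi} and $f_\tau$ from \eqref{eq:ftau},
\begin{multline*}
  (1+1/\Lambda)\bigl(U_k+\Lambda\|h_k-g_k\|^2\bigr)\ge\|g_k\|^2/\tilde d_k\\
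  \ge f_\tau(\|g_k\|^2)-\tau^2(d_k+1/\Lambda).
\end{multline*}
The variable $\|g_k\|^2$ is distributed as $X_m$, and $\E f_\tau(X_m)=1/\varphi_m(r)+\tau^2r$.
Averaging over $k$ yields
\begin{equation}
  \label{eq:Jlower}
  (1+1/\Lambda)\Jeb(r)\ge1/\varphi_m(r)-\tau^2/\Lambda .
\end{equation}

Fix $\rho$ with $\varphi_m(r)<\rho<\min\{1,\varphi_m(r)+\varepsilon\}$.
For a sufficiently large $\Lambda$, independent of $\Delta$, \eqref{eq:Lupper} and \eqref{eq:Jlower} give $L(\rho)\le\Jeb(r)$.
Lemma~\ref{lem:tt} then gives $\Gamma(r)\le(1+\Lambda\Delta)\rho$, which proves the claim.
\end{proof}

One might expect the factor $1+\kappa$ in \eqref{eq:main} to be an artifact of Lemma~\ref{lem:tt}.
The next result shows that it is needed.

\begin{theorem}
\label{thm:singer}
For every $r\in(0,1)$ and $K>0$, there is a stable plant satisfying Assumption~\ref{ass:nonzero} such that $\kappa_\rho\le K$ for all $\rho$ and
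\[
  \Gamma(r)\ge\min\{1,Kr\}/70 .
\]
Its order and its number of inputs depend on $r$.
\end{theorem}

\begin{proof}
The construction is given in Appendix~\ref{app:singer}.
\end{proof}

Together with Lemma~\ref{lem:trivial}, this shows that \eqref{eq:main} gives the largest exchange rate among plants with $\kappa_r\le K$ to within a factor $O(1+\ln(1/r))$, uniformly in $K$.

\section{Illustrative Example}
\label{sec:example}

Table~\ref{tab:values} lists the endpoints in \eqref{eq:limit} for one input.
Consider, for instance, an event-based duty cycle of $1/6$, under the hypotheses of Corollary~\ref{cor:fast}.
For a single-input plant of any order that is sampled fast enough, the optimal event-based cost is below the cost of periodic control with $p=4$.
On the other hand, some time-triggered schedule matches it with a duty cycle of $0.6$.

\begin{table}[t]
\centering
\caption{Limiting bounds on $\Gamma(r)$ for one input (rounded)}
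\label{tab:values}
\begin{tabular}{cccccc}
\toprule
$r$ & $1/2$ & $1/3$ & $1/6$ & $1/10$ & $1/100$\\
\midrule
$\varphi_1(r)$ & 0.761 & 0.523 & 0.262 & 0.157 & 0.016\\
$\psi(r)$ & 0.929 & 0.817 & 0.591 & 0.439 & 0.084\\
\bottomrule
\end{tabular}
\end{table}

For a case in closed form, take $x_{k+1}=x_k+10^{-3}u_k+w_k$ with $y_k=x_k$ and $Q=R=W=1$.
Then
\[
  L(\rho)=P_\rho=\tfrac12+\sqrt{\tfrac14+10^6/\rho}.
\]
At $r=1/6$, we have $\kappa_r\approx0.00245$.
Every time-triggered policy with this rate costs more than $2449$.
Algorithm~1, with the parameters in the proof of Theorem~\ref{thm:main}, costs less than $2102$.
No policy with this rate costs less than $1301$.
The exchange rate lies between $0.226$ and $0.592$.

\section{Conclusion}
\label{sec:conclusion}

We have bounded the exchange rate between event-based and time-triggered actuation in terms of the rate, the number of inputs, and one scalar $\kappa$.
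Both bounds are sharp under fast sampling.
For unrestricted $\kappa$, event-based actuation at an arbitrarily low rate can be worth time-triggered actuation during a fixed fraction of all steps.

Two questions remain open.
The first is whether an order-independent upper bound that vanishes as $r\to0$ holds for single-input plants with arbitrary $\kappa$; the plants in Theorem~\ref{thm:singer} need many inputs.
The second is to close the logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:singer} for large $\kappa$.

\appendices

\section{Preliminaries on Gaussian Quadratic Forms}
\label{app:gauss}

For $x,\tau>0$, define
\begin{equation}
  \label{eq:ftau}
  f_\tau(x)\coloneqq\min_{0<q\le1}\bigl(x/q+\tau^2q\bigr).
\end{equation}
The unique minimizer is $q_\tau(x)$.
As a minimum of affine functions, $f_\tau$ is concave.
For $X$ as in \eqref{eq:X}, the value $\E[q_\tau(X)]$ decreases continuously and strictly from one to zero as $\tau$ ranges over $(0,\infty)$.

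\begin{lemma}
\label{lem:gauss}
Let $X$ be as in \eqref{eq:X}, and let $r\in(0,1)$.
\begin{enumerate}
  \item[(i)] $z_r^2r+\E(X-z_r^2)_+\le\psi(r)$.
  \item[(ii)] If $\E[q_\tau(X)]=r$, then $\E[X/q_\tau(X)]\le1/\varphi_m(r)$.
  \item[(iii)] $r<\varphi_m(r)<1$ and $\varphi_m(r)\le\pi r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By convexity, $\E(X-z_r^2)_+\le\E(Z^2-z_r^2)_+=\psi(r)-z_r^2r$.

(ii) The $m$ cyclic shifts of the weights $\lambda_i$ give variables that are distributed as $X$ and whose average is $X_m$.
Concavity gives
\[
  \E[X/q_\tau(X)]+\tau^2r=\E f_\tau(X)\le\E f_\tau(X_m).
\]
Let $\tau'$ be the threshold in \eqref{eq:phi}.
Taking $q=q_{\tau'}(X_m)$ in \eqref{eq:ftau} bounds the right-hand side by $1/\varphi_m(r)+\tau^2r$.

(iii) The constant $q=r$ is almost surely not the minimizer for $f_{\tau'}(X_m)$, so $1/\varphi_m(r)<1/r$.
Since $q_{\tau'}(X_m)<1$ with positive probability, $1/\varphi_m(r)>1$.
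Finally, the Cauchy--Schwarz inequality gives $r/\varphi_m(r)\ge(\E\sqrt{X_m})^2$, and $\sqrt{X_m}\ge\frac1m\sum_i|Z_i|$ gives $\E\sqrt{X_m}\ge\sqrt{2/\pi}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:fast}}
\label{app:fast}

Fix $\rho$, and write $\bar A=(A-I)/\Delta$, $\bar B=B/\Delta$, and $\bar P=\Delta P$.
Equation~\eqref{eq:dare} becomes
\begin{multline*}
  0=Q+\bar A^\T\bar P+\bar P\bar A+\Delta\bar A^\T\bar P\bar A\\
  -A^\T\bar P\bar B(R/\rho+\Delta\bar B^\T\bar P\bar B)^{-1}\bar B^\T\bar PA ,
\end{multline*}
where $A=I+\Delta\bar A$.
At $(\Delta,\bar A,\bar B)=(0,A_c,B_c)$, this is the continuous-time Riccati equation.
Let $P_c$ be its stabilizing solution, let $F_c=-\rho R^{-1}B_c^\T P_c$, and let $\Phi=A_c+B_cF_c$.
The derivative with respect to $\bar P$ at $P_c$ is the Lyapunov operator of the Hurwitz matrix $\Phi$, which is invertible.
The implicit function theorem gives a solution $\bar P\to P_c$.
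Its closed-loop matrix $I+\Delta\Phi+o(\Delta)$ is stable for small $\Delta$, so this solution is $\Delta P_\rho$.

It follows that $\kappa_\rho=O(\Delta)$ and $\tr(P_\rho W)\to\tr(P_cW_c)$.
Theorem~\ref{thm:main} now gives \eqref{eq:limit}.
If $1/p<\varphi_m(r)$, then $1/p<\Gamma(r)$ for small $\Delta$, and hence $\Jeb(r)<\Jtt(1/p)\le\Jper(p)$.

For the last statement, let $\rho=1/p$, and apply $u_k=pF_c\hat x_k$ at the multiples of $p$.
Over one period, the transition matrix is $I+p\Delta\Phi+o(\Delta)$ and the noise covariance is $p\Delta W_c+o(\Delta)$.
At every phase of the period, the stationary covariance of $\hat x_k$ therefore converges to the solution $Y$ of $\Phi Y+Y\Phi^\T+W_c=0$.
Hence
\[
  J_c-\tr(Q\Sigma)\to\tr\bigl((Q+pF_c^\T RF_c)Y\bigr)=\tr(P_cW_c),
\]
so that $\Jper(p)\le L(1/p)+o(1)$.
On the other hand, \eqref{eq:ebconverse} and $\sigma_\rho\ge\rho\sigma_1/2$ give
\[
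  \Jeb(r)\ge L(1/p)+\sigma_1^2\bigl(1/p-\psi(r)\bigr)/4 .
\]
The last term is bounded away from zero, which completes the proof.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:singer}}
\label{app:singer}

The plant must track many slowly drifting oscillators.
It accepts the time shifts of one sparse input pattern and penalizes other sparse inputs.
An event-based controller selects the shift that fits the current phases, whereas a fixed schedule has room for only a few shifts.

\subsection{A Sparse Set With Nearly Orthogonal Shifts}

We use Singer's theorem~\cite{singer}.
For a prime power $\ell$, an integer $j\ge3$, and $M=(\ell^j-1)/(\ell-1)$, there is a set $U\subset\Z_M$ of size $(\ell^{j-1}-1)/(\ell-1)$ such that $|U\cap(U+\alpha)|$ is the same for all $\alpha\ne0$.

Let $\ell$ be a power of two with $1/r\le\ell<2/r$, and let $d=8(\ell+1)$.
Choose distinct primes $p_1,\dots,p_d>\max\{\ell,4\}$, and let $j$ be a common multiple of the numbers $p_a-1$.
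By Fermat's little theorem, every $p_a$ divides $M$.
Since $M=\ell|U|+1$, the density $b=|U|/M$ satisfies $1/(\ell+1)\le b<1/\ell$.
Hence
\begin{equation}
  \label{eq:b}
  r/3<b<r,\qquad bd\ge8 .
\end{equation}

All inner products of functions on $\Z_M$ are normalized by $1/M$.
Let $h_\alpha(t)=\Ind_U(t+\alpha)-b$.
The Gram matrix of these functions is $(b-c)I+(c-b^2)\mathbf 1\mathbf 1^\T$, where $c=|U\cap(U+1)|/M$.
Since $\sum_\alpha h_\alpha=0$, we have $c\le b^2$, so the Gram matrix is at most $bI$.
Thus, for complex numbers $c_\alpha$ and a real function $h$,
\begin{equation}
  \label{eq:bessel}
  \Bigl\|\sum_\alpha c_\alpha h_\alpha\Bigr\|^2\le b\sum_\alpha|c_\alpha|^2,\quad
  \sum_\alpha\langle h_\alpha,h\rangle^2\le b\|h\|^2 .
\end{equation}

\subsection{The Plant}

The input space is $\C^d\times\R^{\Z_M}$, regarded as a real Euclidean space, and $R=I$.
Let $\mathcal H$ be the real Hilbert space of functions from $\Z_M$ to the input space.
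We split $\bu\in\mathcal H$ as $\bu^0+\bu^1$ according to the two factors.

Let $\chi_a(t)=\exp(2\pi\sqrt{-1}\,t/p_a)$ and $\chi(t)=(\chi_a(t))_{a=1}^d$.
For $\zeta\in\C^d$, define $g(\zeta)\in\mathcal H$ by
\[
  g(\zeta)(t)=\bigl(d^{-1/2}(\zeta_a\chi_a(t))_{a=1}^d,\ 0\bigr).
\]
These functions form a subspace $\mathcal V$ of dimension $2d$, and $\|g(\zeta)\|^2=\|\zeta\|^2/d$.
With $\mathbf e_t$ the unit vectors of $\R^{\Z_M}$, the pattern and its shifts are
\[
  f(t)=\Ind_U(t)\bigl(d^{-1/2}\chi(t),\ \mathbf e_t\bigr),\qquad f_\alpha(t)=f(t+\alpha).
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal V$.
Let $\Pi'$ be the orthogonal projection onto the orthogonal complement of $\mathcal V+\operatorname{span}_\R\{f_\alpha\}$.

Component $a$ of $f_\alpha^0$ is $d^{-1/2}\chi_a(\alpha)\chi_a(t)(b+h_\alpha(t))$, and $h_\alpha$ has mean zero.
Hence $\Pi f_\alpha=b\,g(\chi(\alpha))$.
Applying \eqref{eq:bessel} to each component gives, for real $c_\alpha$,
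\begin{equation}
  \label{eq:mainpart}
  \Bigl\|(I-\Pi)\sum_\alpha c_\alpha f_\alpha^0\Bigr\|^2\le b\sum_\alpha c_\alpha^2 .
\end{equation}
Entry $i$ of $f_\alpha^1(t)$ can be nonzero only if $\alpha=i-t$.
The arrays $f_\alpha^1$ therefore have disjoint supports, and $\|f_\alpha^1\|^2=b$.

The state is $(\bu_k,\zeta_k)\in\mathcal H\times\C^d$.
The first part is a shift register, $\bu_k(t)=u_{k-M+t}$ for $t=0,\dots,M-1$, with $\bu_0=0$.
The second part obeys
\[
  \zeta_{k+1,a}=\lambda\chi_a(1)\zeta_{k,a}+\sqrt{1-\lambda^2}\,w_{k,a},
\]
where $\lambda\in(0,1)$ is chosen below.
The $\zeta_{0,a}$ and $w_{k,a}$ are independent circular complex Gaussian variables with unit second moment.
The state cost is
\begin{equation}
  \label{eq:statecost}
  K\|\Pi\bu_k-g(\zeta_k)\|^2+K\|\Pi'\bu_k\|^2 .
\end{equation}
This plant is time-invariant and stable, and $u\equiv0$ costs $K$.
A single input $u$ stays in the register for $M$ steps, with squared norm $\|u\|^2/M$.
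Since $\Pi$ and $\Pi'$ have orthogonal ranges, its cost-to-go is at most $K\|u\|^2$.
Hence $\kappa_\rho\le K$.

\subsection{Time-Triggered Policies}

Let $S\subset\Z_M$ have density $s$, and let $\mathcal H_S$ consist of the functions that vanish outside $S$.
We claim that $g=g(\zeta_k)$ satisfies
\begin{equation}
  \label{eq:window}
  \E\min_{\bu\in\mathcal H_S}\|(\Pi+\Pi')\bu-g\|^2\ge1-5s .
\end{equation}
This is trivial for $s>1/4$, so let $s\le1/4$.

Let $\mathcal E$ be the set of $\alpha$ for which more than half of $U-\alpha$ lies in $S$.
For such $\alpha$, we have $\langle h_\alpha,\Ind_S\rangle>b/2-bs\ge b/4$.
Thus \eqref{eq:bessel} gives $|\mathcal E|\le16s/b$.

Let $\mathcal H_S'$ be the subspace of $\mathcal H_S$ orthogonal to $f_\alpha^1$ for all $\alpha\in\mathcal E$.
For $\bu\in\mathcal H_S'$, write
\[
  \bu=\mathbf v+\sum_\alpha c_\alpha f_\alpha+\bn,\qquad \mathbf v\in\mathcal V,\quad\bn=\Pi'\bu .
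\]
Let $\bn_\alpha$ be the restriction of $\bn^1$ to the support of $f_\alpha^1$.
If $\alpha\notin\mathcal E$, then $\bu^1$ vanishes on at least half of that support, and $\bn_\alpha$ equals $-c_\alpha$ there.
Hence $\|\bn_\alpha\|^2\ge bc_\alpha^2/2$.
If $\alpha\in\mathcal E$, then $bc_\alpha=-\langle\bn_\alpha,f_\alpha^1\rangle$, so $\|\bn_\alpha\|^2\ge bc_\alpha^2$.
Since the supports are disjoint, $b\sum_\alpha c_\alpha^2\le2\|\bn^1\|^2$.
With \eqref{eq:mainpart}, we obtain
\begin{align*}
  \|\bu^0\|^2&=\|\Pi\bu\|^2+\Bigl\|(I-\Pi)\sum_\alpha c_\alpha f_\alpha^0+\bn^0\Bigr\|^2\\
  &\le\|\Pi\bu\|^2+4\|\bn^1\|^2+2\|\bn^0\|^2\le4\|(\Pi+\Pi')\bu\|^2 .
\end{align*}
Consequently, for every $\bu\in\mathcal H_S'$,
\[
  \langle g,(\Pi+\Pi')\bu\rangle=\langle\Ind_Sg,\bu^0\rangle\le2\|\Ind_Sg\|\,\|(\Pi+\Pi')\bu\| .
\]
The projection of $g$ onto $(\Pi+\Pi')\mathcal H_S'$ thus has expected squared norm at most $4\E\|\Ind_Sg\|^2=4s$.

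This subspace has codimension at most $|\mathcal E|$ in $(\Pi+\Pi')\mathcal H_S$.
The vector $g$ is isotropic in $\mathcal V$ with $\E\|g\|^2=1$, so each further dimension adds at most $1/(2d)$.
By \eqref{eq:b}, the total is at most $4s+8s/(bd)\le5s$, which proves \eqref{eq:window}.

Under a time-triggered policy, the set of active instants among $k-M,\dots,k-1$ is independent of $\zeta_k$.
We condition on this set, apply \eqref{eq:window} to \eqref{eq:statecost}, and average over $k$.
The result is
\begin{equation}
  \label{eq:ttsinger}
  \Jtt(s)\ge K(1-5s)\quad\text{for all }s\text{ and }\lambda .
\end{equation}

\subsection{An Event-Based Policy}

Divide time into blocks whose length $T$ is a multiple of $M$.
At the start $k_0$ of a block, choose $\alpha$ such that, for every $a$, the angle between $\chi_a(k_0+\alpha)$ and $\zeta_{k_0,a}$ is at most $\pi/p_a\le\pi/5$.
Such an $\alpha$ exists by the Chinese remainder theorem.
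During the block, set $\delta_k=\Ind_U(k+\alpha)$ and $u_k=(\beta/b)f(k+\alpha)$, with a constant $\beta>0$.
The rate is $b<r$, and the average input energy is $2\beta^2/b$.

For $k_0+M\le k<k_0+T$, the register holds $(\beta/b)f_{k+\alpha}$.
Hence $\Pi'\bu_k=0$ and $\Pi\bu_k=\beta g(\chi(k+\alpha))$.
Since $\E|\zeta_{k_0,a}|=\sqrt\pi/2$,
\[
  \E\langle g(\chi(k+\alpha)),g(\zeta_k)\rangle\ge\lambda^T\mu_0,\quad
  \mu_0\coloneqq\frac{\sqrt\pi}2\cos\frac\pi5 .
\]
At these times, the expected state cost is at most $K(1+\beta^2-2\beta\lambda^T\mu_0)$.
At the other $M$ times of the block, it is bounded independently of $T$ and $\lambda$.

Take $\beta=\mu_0Kb/(2+Kb)$, and let $T\to\infty$ with $\lambda^T\to1$.
The resulting bound on $J_c$ tends to $K(1-\mu_0^2Kb/(2+Kb))$.
Since $\mu_0^2>1/2$, we can fix $T$ and $\lambda$ such that
\begin{equation}
  \label{eq:ebsinger}
  \Jeb(r)\le K\Bigl(1-\frac{Kb}{2(2+Kb)}\Bigr).
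\end{equation}
This is less than the cost of $u\equiv0$, so Assumption~\ref{ass:nonzero} holds.
Finally, \eqref{eq:b}, \eqref{eq:ttsinger}, and \eqref{eq:ebsinger} give
\[
  \Gamma(r)\ge\frac{Kb}{10(2+Kb)}\ge\frac{Kr}{10(6+Kr)}\ge\frac{\min\{1,Kr\}}{70}.
\]
This completes the proof.
\hfill$\square$

\end{document}
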